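# An Equilibrium Law for Few-Shot Identification of Stable and Unstable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian meta-learner identifies a linear time-invariant (LTI) system by updating a matrix-normal prior with one short trajectory. When the trajectory length $T$ is comparable to the dimension $d$, typically only part of the transition matrix can be learned. We determine which part, and the exact remaining error, in the limit $T/d\to\alpha$. The result covers every well-conditioned matrix-normal prior with bounded mean and any fixed number of related tasks. It assumes no stability.

The answer is governed by a constrained equilibrium problem. The $T$ samples arrange themselves like repelling charges on the unstable eigenvalues and on the unit circle. A charge on an eigenvalue identifies that mode exactly, and a charge on the circle acts as an independent noisy sample at that frequency. This law characterizes a phase in which a noisy trajectory is as good as the best noiseless experiment. It also shows that the identified modes need not be the fastest growing ones, and it gives the exact exponential growth rate of the optimal prediction error.

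## 1 Introduction

Identification of an LTI system is a regression problem whose design is generated by the unknown matrix. With a long trajectory, every direction is eventually excited and one can ask for a rate of convergence. In the few-shot regime, the first question is which directions the trajectory excites at all.

Huang and Michailidis (2026) bring this question into focus. They place a matrix-normal prior on a family of related systems and adapt to each one by a conjugate update. Their experiments include trajectories shorter than the dimension and strongly unstable dynamics, where matrix error and prediction error rank methods differently. Their theory assumes a spectral radius of at most $1+O(1/T)$. It is expressed through empirical excitation constants, and it leaves the dependence on the number of tasks open.

Because their model is conjugate, its optimal error is the trace of a regularized inverse Gram matrix. For unstable systems this matrix is hard to analyze. Its condition number is exponential in $d$, the transition matrix is not normal, and the spectrum may cross the unit circle. We compute it by relating linear combinations of states to polynomial interpolation.

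The contributions are the following.

- We obtain an asymptotically exact formula for the posterior covariance and the Bayes risk of any fixed number of related tasks (Theorem 1).
- We characterize the subspace that is learned exactly, and the cases in which noise costs nothing (Corollaries 1 and 2).
- We find the exponent of the optimal one-step prediction error. It is positive exactly when a positive fraction of the modes is unstable (Theorem 2).
- We solve the equilibrium problem in two families, and show that learning the prior mean from $M$ tasks costs $O(1/M)$ at any level of instability (Propositions 2 and 3).

## 2 Related Work

**Identification from dependent trajectories.** Faradonbeh et al. (2018), Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) bound the least-squares error after a burn-in that exceeds the dimension. Zhou and Tu (2026) sharpen such bounds to match the central limit theorem, and Modi et al. (2024) treat several related systems. In fixed dimension, the non-vanishing leverage of the last state of an explosive autoregression goes back to Lai and Wei (1983).

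**Proportional asymptotics.** Exact ridge risks are known for independent designs (Dobriban and Wager, 2018). Lahiry and Tieplova (2026) treat stable diagonal autoregressive covariates with exogenous noise, and note that vector autoregressions fall outside their model. Marchenko–Pastur laws for stationary processes are given by Liu et al. (2015) and Deitmar (2024). Zavatone-Veth (2026) finds the stationary covariance spectrum of a stable centered Gaussian system. Our fixed-point equation has the form known for independent columns (Wagner et al., 2012). What is new is the subspace on which it holds and the measure that enters it. We know of no earlier exact risk formula for unstable systems under a general non-centered prior.

**Potential theory.** Constrained energy problems were introduced by Rakhmanov (1996) and Dragnev and Saff (1997). Kuijlaars (2000) used them to decide which eigenvalues of a symmetric matrix the Lanczos method finds. That is the closest precedent for our approach. Here the spectrum is planar, and process noise adds the unit circle as a competing site for charge. Olshevsky (2016) relates control energy to logarithmic capacity.

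**Non-normal matrices.** We use the gap and condition-number bounds of Banks et al. (2020) and the negative second moment argument of Tao and Vu (2010). Measuring resolvents inside the spectrum in $L^p$ with $p<1$ is an idea of Haagerup and Schultz (2009). For isotropic perturbations, the density bound in Lemma 1 is known from Belinschi et al. (2024).

## 3 Problem Formulation

There are $M$ tasks. For task $m$ we observe $x_{m,0},\dots,x_{m,T_m}\in\mathbb R^d$, where
$$x_{m,t+1}=A_mx_{m,t}+w_{m,t+1}.$$
The vectors $w_{m,t}\sim\mathcal N(0,I)$ and $x_{m,0}\sim\mathcal N(0,v_0I)$, with $v_0\ge0$ fixed, are independent of each other and of the matrices. Any other noise variance reduces to this case by rescaling the states.

Put $X_m=[x_{m,0},\dots,x_{m,T_m-1}]$ and $\Xi_m=[w_{m,1},\dots,w_{m,T_m}]$. We write $\tau=d^{-1}\operatorname{tr}$ for matrices of every size, and $\Pi_{\mathcal H}$ for the orthogonal projection onto $\mathcal H$. The unit circle is $\mathbb T$, and $\kappa$ is its uniform probability measure. Constants $c,C>0$ do not depend on $d$.

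**Assumption 1 (Proportional Regime).** $M$ is fixed, $d\to\infty$, and $T_m/d\to\alpha_m\in(0,\infty)$.

**Assumption 2 (Joint Prior).** $\mathbf A=[A_1,\dots,A_M]=\mathbf W+d^{-1/2}\mathbf Z\mathbf V^{1/2}$, where $\mathbf Z\in\mathbb R^{d\times Md}$ is standard Gaussian. The matrices $\mathbf W$ and $\mathbf V\succ0$ are deterministic, and $\|\mathbf W\|,\|\mathbf V\|,\|\mathbf V^{-1}\|\le C$.

The case $M=1$ is adaptation under a known prior. The choice $\mathbf V=I_M\otimes V+\mathbf 1\mathbf 1^\top\otimes V_0$ describes tasks whose shared mean must itself be learned.

**Assumption 3 (Limiting Spectra).** The empirical eigenvalue distribution of $A_m$ converges weakly in probability to a deterministic measure $\mu_m$.

By Lemma 1, this always holds along subsequences, and $\mu_m$ has compact support and a bounded density.

Let $D=\mathbf V^{-1}$. Under the posterior, the rows of $\mathbf A$ are independent Gaussians with covariance $G/d$, where
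$$G=\Big(D+\frac1d\bigoplus_mX_mX_m^\top\Big)^{-1}.$$
Let $\widehat{\mathbf A}$ be the posterior mean and $G_{mm}$ the $m$th diagonal block of $G$. The Bayes risk of task $m$ and the total prior-normalized risk are
$$R_m=\tfrac1d\mathbb E\|\widehat A_m-A_m\|_F^2=\mathbb E\tau(G_{mm}),\qquad \mathcal R=\tfrac1d\mathbb E\|(\widehat{\mathbf A}-\mathbf A)D^{1/2}\|_F^2=\mathbb E\tau(DG).$$
Given all the data, the next state $x_{m,T_m+1}$ is Gaussian with covariance $s_mI$, where
$$s_m=1+d^{-1}x_{m,T_m}^\top G_{mm}\,x_{m,T_m}.$$
Thus $s_m$ is the smallest conditional mean squared prediction error per coordinate.

## 4 The Equilibrium Law for LTI Identification

### 4.1 Allocation of Samples

Fix a task and drop its index. A combination $\sum_tq_tx_t$ of states corresponds to the polynomial $q(z)=\sum_tq_tz^t$. Its component along an unstable mode $\lambda$ is proportional to $q(\lambda)$, up to noise whose size is the norm of $q$ on $\mathbb T$. This suggests interpolating at $T$ nodes chosen from the unstable eigenvalues and the circle. The best-conditioned choice leads to the problem
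$$\text{maximize }\ \mathcal E(\sigma)=\iint\log|z-y|\,d\sigma(z)\,d\sigma(y)\quad\text{subject to}\quad\sigma(\mathbb C)=\alpha,\ \ 0\le\sigma\le\nu,\tag{1}$$
where $\nu=\alpha\kappa+\mu|_{\{|z|>1\}}$.

**Proposition 1 (Allocation).** *Problem (1) has a unique solution. It has the form*
$$\sigma=\mu|_\Omega+\sigma^\circ,$$
*where $\Omega\subset\{|z|>1\}$ is open and $\sigma^\circ$ is carried by $\mathbb T$. Moreover, $\mu(\Omega)>0$ if and only if $\mu\{|z|>1\}>0$.*

All proofs are in Appendix A.

For a finite set $\mathcal F\subset\mathbb C$, write $[\mathcal F]=d^{-1}\sum_{z\in\mathcal F}\delta_z$. Call a set $\mathcal I$ of eigenvalues, chosen as a function of $A$, *admissible* if $[\mathcal I]\to\mu|_\Omega$ in probability. Admissible sets exist, and any two differ in $o(d)$ elements (Lemma 2). If $\mu(\partial\Omega)=0$, one may take the eigenvalues lying in $\Omega$.

The *captured subspace* $U\subset\mathbb C^d$ is the span of the right eigenvectors belonging to an admissible set.

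### 4.2 Posterior Covariance and Bayes Risk

Let $J$ be an isometry onto a subspace $\mathcal H$, and define $\operatorname{inv}_{\mathcal H}(B)=J(J^*BJ)^{-1}J^*$. This is the covariance obtained from the precision $B$ when $\mathcal H^\perp$ is known exactly.

For $\omega\in\mathbb T$, let $F_m(\omega)$ be the $Md\times Md$ matrix whose only nonzero block is the $m$th diagonal block, equal to $(\omega-A_m)^{-1}(\omega-A_m)^{-*}$. Consider the equation
$$\bar G=\operatorname{inv}_{\mathcal H}\Big(D+\sum_m\int\frac{F_m(\omega)}{1+f_m(\omega)}\,d\sigma_m^\circ(\omega)\Big),\qquad f_m(\omega)=\tau\big(F_m(\omega)\bar G\big).\tag{2}$$

**Theorem 1 (Equilibrium Law).** *Let Assumptions 1–3 hold and take $\mathcal H=\bigoplus_mU_m^\perp$. Almost surely, (2) has a unique solution $\bar G\succeq0$. For all matrices $B$ of uniformly bounded norm that depend only on $\mathbf A$,*
$$\mathbb E\,\big|\tau\big(B(G-\bar G)\big)\big|\to0 .$$
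*In particular, $R_m=\mathbb E\tau(\bar G_{mm})+o(1)$ and*
$$\mathcal R=\sum_m\Big(1-\alpha_m+\mathbb E\int\frac{d\sigma_m^\circ(\omega)}{1+f_m(\omega)}\Big)+o(1).\tag{3}$$

Equation (2) involves no trajectory and can be solved by iteration. By (3), a sample placed on an eigenvalue removes one full dimension of uncertainty. A sample placed at frequency $\omega$ removes the fraction $f_m(\omega)/(1+f_m(\omega))$ of a dimension. Unstable modes that are not captured enter (2) in the same way as stable ones, although they grow exponentially.

**Corollary 1 (What Is Learned).** *Let $\Pi$ be orthogonal projections on $\mathbb C^d$ that depend only on $\mathbf A$. Then $d^{-1}\|(\widehat A_m-A_m)\Pi\|_F^2\to0$ in probability if and only if $\tau(\Pi\,\Pi_{U_m^\perp})\to0$ in probability.*

Any experiment that evaluates each $A_m$ at $T_m$ vectors changes the row covariance by rank at most $\sum_mT_m$. Its prior-normalized risk is therefore at least $\sum_m(1-T_m/d)$. This holds even if the vectors are chosen adaptively and there is no noise.

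**Corollary 2 (Noise-Free Phase).** *If every $\sigma_m^\circ$ vanishes, then $\mathcal R\to\sum_m(1-\alpha_m)$. Otherwise $\liminf\mathcal R>\sum_m(1-\alpha_m)$.*

### 4.3 Prediction Error

**Theorem 2 (Prediction Exponent).** *Under Assumptions 1–3, in probability,*
$$\frac1d\log s_m\to2\int_{\Omega_m}\log|\lambda|\,d\mu_m(\lambda).$$

The optimal prediction error is thus the squared product of the moduli of the captured eigenvalues, up to a factor $e^{o(d)}$. The other tasks do not affect the exponent. In the noise-free phase, matrix recovery is as accurate as any experiment allows, while every predictor has exponentially large error.

## 5 Discussion

### 5.1 Explicit Allocations

**Proposition 2 (Two Solvable Families).**

*(a) Suppose $\mu$ is invariant under rotations about a point $a$. Then $\sigma^\circ=0$ if and only if*
$$\alpha\le\alpha_c:=\mu\{|z-a|>1+|a|\}.$$
*In that case, $\sigma$ is the part of $\mu$ of mass $\alpha$ that lies farthest from $a$.*

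*(b) Suppose $\mu$ has density at most $\beta$ and support in $\{|z|\le\rho\}$, where $\rho\ge1$. If $\alpha>\pi\beta(\rho^2-1)$, then $\sigma=\mu$ on $\{|z|>1\}$ and*
$$d\sigma^\circ(\omega)=\Big(\alpha-\int_{|\lambda|>1}\frac{|\lambda|^2-1}{|\lambda-\omega|^2}\,d\mu(\lambda)\Big)d\kappa(\omega).$$

In (b), each unstable mode uses up one sample, drawn from the frequencies according to its harmonic measure.

To illustrate (a), take $M=1$, $\mathbf W=aI$ and $\mathbf V=vI$, with $v>(1+|a|)^2$. By the circular law, $\alpha_c=1-(1+|a|)^2/v$. For $\alpha\le\alpha_c$,
$$R_1\to v(1-\alpha),\qquad \frac1d\log s_1\to\int_0^\alpha\log\big(v(1-t)\big)\,dt .$$
For every larger $\alpha$, the risk stays strictly above $v(1-\alpha)$.

With $a=1$, $v=9$ and $\alpha=5/9$, the captured modes are those with $|\lambda-1|>2$. Modes near $-1.1$ are captured, and modes near $2.9$ are not.

### 5.2 Dependence on the Number of Tasks

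Let $A_m=W+d^{-1/2}Z_mV^{1/2}$ and $W=W_0+d^{-1/2}Z_0V_0^{1/2}$, with independent standard Gaussian $Z_0,\dots,Z_M$. Assume that $W_0$, $V^{\pm1}$ and $V_0^{\pm1}$ are bounded. Put $H_m=(V^{-1}+X_mX_m^\top/d)^{-1}$. The Woodbury identity gives
$$G_{mm}=H_m+H_mV^{-1}\Big(V_0^{-1}+\sum_{k=1}^MV^{-1}(V-H_k)V^{-1}\Big)^{-1}V^{-1}H_m.\tag{4}$$
The same identity holds for $\bar G_{mm}$, with $H_k$ replaced by $\operatorname{inv}_{U_k^\perp}\big(V^{-1}+\int F_k/(1+f_k)\,d\sigma_k^\circ\big)$ and $F_k$ read as a $d\times d$ block. Theorem 1 therefore evaluates the risk for every $M$.

A learner who is told $W$ has risk $R^{\rm or}=\mathbb E\tau(H_1)$.

**Proposition 3 (Cost of Learning the Prior Mean).** *Let all $T_m=T$, with $T/d\to\alpha\in(0,\infty)$. There are constants $c,C,d_0$ such that, for all $M\ge1$ and $d\ge d_0$,*
$$c\,(R^{\rm or})^2/M\le R_1-R^{\rm or}\le C/M+Ce^{-cd}.$$

## 6 Conclusion

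One variational problem determines which modes a short trajectory identifies, how much error remains, and how fast the prediction error grows with the dimension.

The analysis assumes isotropic Gaussian noise and a known prior covariance, and Theorems 1 and 2 come without convergence rates. Outside the noise-free phase, the risk is the prior average of the solution of a matrix equation, which we have not reduced to a scalar formula. Unknown prior covariances, control inputs and partial observation remain open.

## References

- J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava (2020). Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930.
- S. Belinschi, Z. Yin, P. Zhong (2024). The Brown measure of a sum of two free random variables, one of which is triangular elliptic. *Adv. Math.*
- B. Deitmar (2024). Marchenko–Pastur laws for Daniell smoothed periodograms. arXiv:2408.14618.
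- E. Dobriban, S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*
- R. Dozier, J. Silverstein (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.*
- P. Dragnev, E. Saff (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.*
- M. K. S. Faradonbeh, A. Tewari, G. Michailidis (2018). Finite time identification in unstable linear systems. *Automatica.*
- U. Haagerup, H. Schultz (2009). Invariant subspaces for operators in a general II₁-factor. *Publ. Math. IHÉS.*
- C. Huang, G. Michailidis (2026). PAC-Bayesian meta-learning for few-shot identification of linear dynamical systems. *TMLR*; arXiv:2609.24117.
- A. Kuijlaars (2000). Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.*
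- S. Lahiry, D. Tieplova (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.
- T. L. Lai, C. Z. Wei (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.*
- H. Liu, A. Aue, D. Paul (2015). On the Marčenko–Pastur law for linear time series. *Ann. Statist.*
- A. Modi, M. K. S. Faradonbeh, A. Tewari, G. Michailidis (2024). Joint learning of linear time-invariant dynamical systems. *Automatica.*
- A. Olshevsky (2016). Eigenvalue clustering, control energy, and logarithmic capacity. *Systems Control Lett.*
- E. Rakhmanov (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*
- C. E. I. Redelmeier (2014). Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. *IMRN.*
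- E. Saff, V. Totik (1997). *Logarithmic Potentials with External Fields.* Springer.
- T. Sarkar, A. Rakhlin (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *ICML.*
- M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht (2018). Learning without mixing. *COLT.*
- T. Tao, V. Vu (2010). Random matrices: universality of ESDs and the circular law. *Ann. Probab.*
- S. Wagner, R. Couillet, M. Debbah, D. Slock (2012). Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory.*
- J. Zavatone-Veth (2026). Stationary covariance spectra of discrete-time non-normal random recurrent dynamics. arXiv:2606.31944.
- Y. Zhou, S. Tu (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.

## A Technical Appendix

### A.1 Proof of Proposition 1

The feasible set of (1) is convex, weakly compact, and contains $\alpha\kappa$. Since $\mu$ has bounded density,
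$$\sup_z\int\log_+\frac r{|z-y|}\,d\nu(y)\to0\quad\text{as }r\to0.$$
Hence $\mathcal E$ is weakly continuous on the feasible set, and each potential $u(z)=\int\log|z-y|\,d\sigma(y)$ is continuous. The energy is strictly concave on measures of fixed mass (Saff and Totik, 1997, Lemma I.1.8). So there is a unique maximizer.

By concavity, a feasible $\sigma$ is the maximizer if and only if it maximizes $\sigma'\mapsto\int u\,d\sigma'$ over feasible $\sigma'$. Equivalently, for some level $\gamma$,
$$\sigma=\nu\text{ on }\{u>\gamma\},\qquad\sigma=0\text{ on }\{u<\gamma\}.\tag{5}$$

On $\{|z|>1\}$ the measure $\sigma$ has the bounded density $\Delta u/2\pi$, so $u\in W^{2,2}_{\rm loc}$ there. The gradient of a Sobolev function vanishes almost everywhere on each level set. Applying this to $u$ and then to $\nabla u$ gives $\Delta u=0$ almost everywhere on $\{|z|>1,\ u=\gamma\}$. The decomposition follows with $\Omega=\{|z|>1,\ u>\gamma\}$.

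If $\mu(\Omega)=0$, then $\sigma=\alpha\kappa$ and $u=\alpha\log_+|z|$. Condition (5) forces $\gamma\le0$, so $\Omega=\{|z|>1\}$. This proves the last assertion. ∎

### A.2 Reduction to Deterministic Matrices

Call a deterministic sequence of real $d\times d$ matrices $A$ *regular* if the following hold for some $C$ and some $p\in(0,1]$. Here $|B|=(B^*B)^{1/2}$.

- **(R1)** $\|A\|\le C$, no eigenvalue lies on $\mathbb T$, and the eigenvalue distribution converges to a measure $\mu$ with bounded density.
- **(R2)** The eigenvalues are $d^{-C}$-separated, and the eigendecomposition $A=\sum_\lambda\lambda\,r_\lambda l_\lambda^*$ with $\|r_\lambda\|=1$ has $\|l_\lambda\|\le d^C$.
- **(R3)** Every disc of radius $t\ge1/d$ contains at most $Cdt^p$ eigenvalues.
- **(R4)** $\int_{|z|\le2}\tau|z-A|^{-p}\,d^2z\le C$.

**Lemma 1.** *Under Assumption 2, every subsequence has a further subsequence on which Assumption 3 holds. Under both assumptions, for each $\varepsilon>0$ there are sets $\mathcal A_d$ with $\liminf\mathbb P(\mathbf A\in\mathcal A_d)\ge1-\varepsilon$ such that every sequence drawn from them has regular blocks with limits $\mu_m$.*

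*Proof.* Each block has the law of $A=W+d^{-1/2}ZV^{1/2}$ with $W$ and $V^{\pm1}$ bounded. The norm bound holds with probability tending to one. An eigenvalue on $\mathbb T$ forces $\det(A\otimes A-I)=0$, which has probability zero.

*Separation and conditioning.* After an orthogonal conjugation, $V$ is diagonal. Then $A-W$ has independent real entries with densities at most $C\sqrt d$, and its norm has bounded moments. For such perturbations of a bounded real matrix, Theorems 1.6 and 1.7 of Banks et al. (2020) give (R2) with probability tending to one.

*Negative moments.* Let $Y=B+Z/\sqrt d$, where $B$ is any deterministic complex matrix, and let $\varsigma_1\le\varsigma_2\le\cdots$ be the singular values of $Y$. Delete $j\ge0$ columns, and let $\delta_i$ be the distance from the $i$th remaining column to the span of the others.

We have $\delta_i\ge\|P(b+g/\sqrt d)\|$. Here $b$ is deterministic, $g$ is a real standard Gaussian vector, and $P$ is a complex orthogonal projection of rank $j+1$ independent of $g$. The matrix $\operatorname{Re}P$ has eigenvalues in $[0,1]$ and trace $j+1$, so
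$$\mathbb Ee^{-\theta g^\top(\operatorname{Re}P)g}\le(1+2\theta)^{-(j+1)/2}.$$
Completing the square, and then using Anderson's inequality and Chernoff's bound with $\theta=1/(2t)$, gives
$$\mathbb P\big(d\,\delta_i^2\le t(j+1)\big)\le(et)^{(j+1)/2}.$$

The sum $\sum_i\delta_i^{-2}$ equals the sum of the inverse squared singular values of the reduced matrix. Taking $j=0$ gives $\mathbb P(\varsigma_1\le x)\le Cd^2x$. For $\sqrt d\le j\le d/2$, interlacing gives $j\varsigma_{2j}^{-2}\le\sum_i\delta_i^{-2}$. With $t=e^{-3}$ we obtain $\varsigma_{2j}\ge cj/d$ for all these $j$, outside an event of probability $d^2e^{-\sqrt d}$.

Set $p=1/20$. Outside that event, $\tau|Y|^{-p}\le C+Cd^{-1/2}\varsigma_1^{-p}$. We always have $\tau|Y|^{-p}\le\varsigma_1^{-p}$, and $\mathbb E\varsigma_1^{-2p}\le Cd^{4p}$. Therefore
$$\mathbb P\big(\tau|Y|^{-p}>C\big)\le Cd^{-8},\qquad\mathbb E\tau|Y|^{-p}\le C.\tag{6}$$

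Now take $B=(W-z)E$ with $E=V^{-1/2}$, so that $Y=(A-z)E$. Markov's inequality gives (R4) with probability as close to one as desired. For (R3), apply the first bound in (6) on a grid of mesh $1/d$ with $O(d^2)$ points. Then use Weyl's inequality $\sum_\lambda|\lambda-z|^{-p}\le\operatorname{tr}|A-z|^{-p}$.

*The limiting spectrum.* Fix $\eta>0$. Suppose the singular value distribution of $B$ converges. Dozier and Silverstein (2007) show that $\tau(YY^*+\eta^2)^{-1}$ then converges to a number $y$ satisfying
$$y=(1+y)\lim\tau\big(BB^*+\eta^2(1+y)^2\big)^{-1}.$$
Arguing along subsequences, it follows that $\tau\log(YY^*+\eta^2)-L(z)\to0$ in $L^1$ for each $z$, where
$$L(z)=\max_{t>0}H(z,t),\qquad H(z,t)=\tau\log(BB^*+t)-(\sqrt t-\eta)^2 .$$
Indeed, in the limit the maximizer is $t=\eta^2(1+y)^2$. Both expressions have $\eta$-derivative $2\eta y$, and their difference vanishes as $\eta\to\infty$.

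Put $G_1=(BB^*+t)^{-1}$ and $G_2=(B^*B+t)^{-1}$. At the maximizer, $\tau G_1=1-\eta/\sqrt t\le1$. Direct differentiation and Cauchy–Schwarz give
$$\partial_z\partial_{\bar z}H=t\,\tau(EG_1EG_2)\le\|E\|^2,\qquad-\partial_t^2H\ge\tau G_1^2,$$
$$|\partial_t\partial_zH|^2=|\tau(G_1^2EB^*)|^2\le\|E\|^2\,\tau G_1^2 .$$
Hence
$$\partial_z\partial_{\bar z}L=\partial_z\partial_{\bar z}H+\frac{|\partial_t\partial_zH|^2}{-\partial_t^2H}\le2\|E\|^2 .$$

For $\varphi\in C_c^\infty(\mathbb C)$, the average of $\varphi$ over the eigenvalues equals $(4\pi)^{-1}\int\Delta\varphi\;\tau\log(YY^*)\,d^2z$. By (6), inserting $\eta^2$ changes this by $O(\eta^p)$ in $L^1$. So the average is within $O(\eta^p)+o(1)$ of the deterministic number $(4\pi)^{-1}\int\varphi\,\Delta L$.

Since $\eta$ is arbitrary, the eigenvalue distribution concentrates around its mean, which is tight. Every limit has density at most $2\sup_d\|E\|^2/\pi$. Finally, include in the definition of $\mathcal A_d$ that each eigenvalue distribution lies within a slowly vanishing bounded-Lipschitz distance of $\mu_m$. ∎

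Convergence along every sequence drawn from $\mathcal A_d$ is uniform convergence on $\mathcal A_d$. We may also build the convergence of $[\mathcal I]$ into $\mathcal A_d$. In A.3–A.8 we therefore take the $A_m$ to be deterministic and regular, and the admissible sets and test matrices to be deterministic. We drop the task index where possible.

### A.3 Interpolation Nodes

Let $\mathcal N$ consist of the $T$th roots of unity and the eigenvalues with $|\lambda|>1+1/d$. Then $[\mathcal N]\to\nu$. For $\mathcal F\subset\mathcal N$, let $\operatorname{Van}(\mathcal F)$ be the product of $|x-y|$ over unordered pairs in $\mathcal F$.

Call a sequence of $T$-element subsets *nearly extremal* if $\log\operatorname{Van}$ is within $o(d^2)$ of its maximum over all $T$-element subsets.

**Lemma 2.** *If $\mathcal F$ is nearly extremal, then $[\mathcal F]\to\sigma$, and the eigenvalues in $\mathcal F$ form an admissible set. Any two admissible sets differ in $o(d)$ elements.*

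*Proof.* We first show that
$$\lim_{r\to0}\limsup_{d}\ d^{-2}\sum_{x\ne y\in\mathcal N}\log_+\frac r{|x-y|}=0.\tag{7}$$
By (R2) and (R3), pairs of eigenvalues contribute at most
$$C\int_{d^{-C}}^r\max(t,1/d)^p\,\frac{dt}t\le Cr^p+o(1).$$
Every node is at distance at least $c/d$ from each root of unity other than itself. So pairs containing a root of unity contribute at most $Cr$. This proves (7).

By (7), $[\mathcal F]\to\sigma'$ implies $2d^{-2}\log\operatorname{Van}(\mathcal F)\to\mathcal E(\sigma')$. Every limit of $T$-element subsets is feasible for (1). Conversely, every feasible $\sigma'$ is such a limit. To see this, partition the plane into small $\nu$-continuity sets, select the appropriate number of nodes in each, and refine the partition slowly.

Thus every limit point of a nearly extremal sequence solves (1) and equals $\sigma$. The roots of unity in $\mathcal F$ contribute only mass on $\mathbb T$. The eigenvalues contribute none there, because $\mu(\mathbb T)=0$. This proves admissibility.

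If $\mathcal I$ and $\mathcal K$ are admissible, every limit point of $[\mathcal I\setminus\mathcal K]$ is dominated both by $\mu|_\Omega$ and by $\mu-\mu|_\Omega$. It is therefore zero. ∎

Identify $q\in\mathbb C^T$ with the polynomial $\sum_{t<T}q_tz^t$. Let $S$ be multiplication by $z$ modulo $z^T-1$. For $\omega^T=1$, the vectors $e_\omega=T^{-1/2}(\omega^{-t})_t$ form an orthonormal basis, with $Se_\omega=\omega e_\omega$ and $e_\omega^*q=q(\omega)/\sqrt T$.

**Lemma 3.** *Let $\mathcal I$ be admissible and put $\epsilon=e^{-\sqrt d}$. There is an admissible $\mathcal K\subset\mathcal N$ with $|\mathcal K|\le T$ such that the following hold, where $Q$ is the orthogonal projection onto the polynomials vanishing on $\mathcal K$.*

*(a) $|q(\lambda)|\le T\epsilon\|q\|$ for every $q\in\operatorname{ran}Q$ and every eigenvalue $\lambda\in\mathcal N\setminus\mathcal I$.*

*(b) For each $x\in\mathcal I\cap\mathcal K$ there is $\ell_x\in\mathbb C^T$ with $\|\ell_x\|\le\epsilon$, $\ell_x(x)=1$ and $\ell_x=0$ on $\mathcal K\setminus\{x\}$. It satisfies $|\ell_x(\lambda)|\le\epsilon$ for every eigenvalue $\lambda\in\mathcal N\setminus\mathcal I$.*

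*(c) $\operatorname{rank}(QS-SQ)\le2$, and $\tau(S^kQ)\to\int\omega^k\,d\sigma^\circ$ for every $k\in\mathbb Z$.*

*Proof.* Give each node a weight $\mathrm w$: it is $1$ on the roots of unity, $\epsilon$ on the eigenvalues in $\mathcal I$, and $1/\epsilon$ on the other eigenvalues. Let $\mathcal F$ maximize $\operatorname{Van}(\mathcal F)\prod_{x\in\mathcal F}\mathrm w(x)$ among $T$-element subsets.

The weights change the logarithm by $O(d^{3/2})$, so $\mathcal F$ is nearly extremal. Let $\mathcal K$ be the set of eigenvalues in $\mathcal F$. It is admissible by Lemma 2.

Let $\ell_x$, $x\in\mathcal F$, be the Lagrange polynomials of $\mathcal F$. For $y\in\mathcal N\setminus\mathcal F$, maximality gives
$$|\ell_x(y)|=\frac{\operatorname{Van}\big((\mathcal F\setminus\{x\})\cup\{y\}\big)}{\operatorname{Van}(\mathcal F)}\le\frac{\mathrm w(x)}{\mathrm w(y)}.\tag{8}$$
Since $\|\ell_x\|^2=T^{-1}\sum_\omega|\ell_x(\omega)|^2$, this proves (b).

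For $q\in\operatorname{ran}Q$ we have $q=\sum_{\omega\in\mathcal F\cap\mathbb T}q(\omega)\ell_\omega$ and $\sum_\omega|q(\omega)|\le T\|q\|$. Together with (8), this proves (a).

For (c), put $\chi(z)=\prod_{\lambda\in\mathcal K}(z-\lambda)$. The range of $Q$ has the basis $z^j\chi$, $0\le j<T-|\mathcal K|$. Each of $S$ and $S^*$ maps all but one of these vectors into that range. This gives the rank bound.

Write the same basis in the coordinates $e_\omega$ and apply the Cauchy–Binet formula. It gives $e_\omega^*Qe_\omega=\mathbb P(\omega\in\mathcal J)$, where $\mathcal J$ is a random set of $T-|\mathcal K|$ roots of unity with
$$\mathbb P(\mathcal J)\ \propto\ \operatorname{Van}(\mathcal J)^2\prod_{\omega\in\mathcal J}|\chi(\omega)|^2\ \propto\ \operatorname{Van}(\mathcal J\cup\mathcal K)^2 .$$
There are at most $2^T$ candidates, and $\mathcal F\cap\mathbb T$ is one of them. Hence $\operatorname{Van}(\mathcal J\cup\mathcal K)\ge2^{-T}\operatorname{Van}(\mathcal F)$ with probability at least $1-2^{-T}$.

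By Lemma 2, $[\mathcal J]\to\sigma-\mu|_\Omega=\sigma^\circ$ in probability. Since $\tau(S^kQ)=\mathbb E\int\omega^k\,d[\mathcal J]$, part (c) follows. ∎

### A.4 The Resolvent on the Unit Circle

The spectrum may cross $\mathbb T$, so the resolvent need not be uniformly bounded there. The next lemma shows that a single small subspace is responsible, simultaneously at all frequencies.

**Lemma 4.** *For every $\delta>0$ and all large $d$, there is a subspace $\mathcal L\subset\mathbb C^d$ of codimension at most $\delta d$ such that $\omega\mapsto\Pi_{\mathcal L}(\omega-A)^{-1}$ is bounded and Lipschitz on $\mathbb T$ in operator norm. The constants do not depend on $d$.*

*Proof.* For a holomorphic matrix function $\Phi$, the function $\tau|\Phi|^p$ is subharmonic. Indeed, in terms of the singular values of $\Phi$,
$$\sum_j\log_+(\varsigma_j/t)=\max_{k\ge0}\log\big(t^{-k}\|{\wedge^k}\Phi\|\big)$$
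is subharmonic, and $\varsigma^p=p^2\int_0^\infty\log_+(\varsigma/t)\,t^{p-1}dt$. We also use the standard subadditivity of $B\mapsto\tau|B|^p$ for $p\le1$.

Choose $r\in(0,1/2)$ so that the annulus $\{||z|-1|\le2r\}$ has $\mu$-measure less than $\delta/2$. Let $\Pi$ project onto the orthogonal complement of the $r_\lambda$ with $\lambda$ in this annulus. Then $\Phi(z)=\Pi(z-A)^{-1}$ extends holomorphically to the annulus. By (R4) and the sub-mean value inequality, $\tau|\Phi|^p\le C$ on $\{||z|-1|\le r\}$.

Fix $\omega_0\in\mathbb T$ and expand $\Phi(\omega_0+z)=\sum_k\Phi_kz^k$. The function
$$\frac{z^{-k}}{k+1}\sum_{\theta^{k+1}=1}\theta^{-k}\,\Phi(\omega_0+\theta z)$$
is holomorphic on $|z|\le r$ and equals $\Phi_k$ at $0$. The maximum principle gives $\tau|\Phi_k|^p\le C(k+1)r^{-kp}$. So at most $C(k+1)2^{-kp}\Lambda^{-p}d$ singular values of $\Phi_k$ exceed $\Lambda(2/r)^k$.

Sum this count over $k$ and over $\omega_0$ in a finite $(r/8)$-net of $\mathbb T$. For a large constant $\Lambda$, the total is at most $\delta d/2$. Let $\mathcal L$ be the part of $\operatorname{ran}\Pi$ orthogonal to all the corresponding left singular vectors.

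Then $\|\Pi_{\mathcal L}\Phi_k\|\le\Lambda(2/r)^k$ for every $k$ and every net point. This bounds $\Pi_{\mathcal L}\Phi$ and its derivative within distance $r/4$ of the net. ∎

### A.5 The Fixed-Point Equation

For $B\succeq D$,
$$x^*\operatorname{inv}_{\mathcal H}(B)x=\max_{y\in\mathcal H}\,\big(2\operatorname{Re}x^*y-y^*By\big).$$
So $\operatorname{inv}_{\mathcal H}(B)$ increases with $\mathcal H$, decreases with $B$, and lies between $0$ and $D^{-1}$. It changes by rank at most $k$ if $B$ changes by rank $k$, or if $\mathcal H$ is replaced by a subspace of codimension $k$. Such a change moves normalized traces against bounded matrices by $O(k/d)$.

**Lemma 5.** *For every subspace $\mathcal H$, equation (2) has a unique solution $\bar G_{\mathcal H}\succeq0$. It satisfies*
$$\tau(D\bar G_{\mathcal H})=\frac{\dim\mathcal H}d-\sum_m\int\frac{f_m}{1+f_m}\,d\sigma_m^\circ.\tag{9}$$
*If $\mathcal H'\subset\mathcal H$ has codimension $k$, then $\bar G_{\mathcal H'}\preceq\bar G_{\mathcal H}$ and $\tau\big(D(\bar G_{\mathcal H}-\bar G_{\mathcal H'})\big)\le k/d$.*

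*Proof.* For continuous functions $h_m\ge0$ on $\mathbb T$, define
$$G[h]=\operatorname{inv}_{\mathcal H}\Big(D+\sum_m\int e^{-h_m}F_m\,d\sigma_m^\circ\Big),\qquad\Psi(h)_m=\log\big(1+\tau(F_mG[h])\big).$$
The map $\Psi$ is monotone. If $h\le h'+t$ with $t\ge0$, then $G[h]\preceq e^tG[h']$. So $\Psi$ is a contraction in the supremum norm with constant $\phi/(1+\phi)$, where $\phi=\sup_{m,\omega}\tau(F_m(\omega)\operatorname{inv}_{\mathcal H}(D))$. Its fixed points correspond to the solutions of (2).

Multiplying $\bar G_{\mathcal H}$ by the matrix inverted in (2) and taking traces gives (9).

Replacing $\mathcal H$ by $\mathcal H'$ decreases $\Psi$. It therefore decreases the fixed point, the matrix $\bar G$ and each $f_m$. Subtracting the two versions of (9) finishes the proof. ∎

**Lemma 6.** *Let $\mathcal H=\bigoplus_m\mathcal H_m$, and suppose the functions $C_m(\omega)=\Pi_{\mathcal H_m}(\omega-A_m)^{-1}$ are bounded and Lipschitz on $\mathbb T$, uniformly in $d$. Let $Q_m$ be deterministic projections satisfying Lemma 3(c), and put $N_m=\sum_\omega C_m(\omega)\Xi_me_\omega e_\omega^*$. Then for bounded deterministic $B$, in probability,*
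$$\tau\Big(B\operatorname{inv}_{\mathcal H}\big(D+d^{-1}\textstyle\bigoplus_mN_mQ_mN_m^*\big)\Big)-\tau(B\bar G_{\mathcal H})\to0 .$$

*Proof. Step 1: comparison with independent columns.* For each task, choose points $\omega_j\in\mathbb T$ with $d^{-1}\sum_j\delta_{\omega_j}\to\sigma_m^\circ$. Let $\widetilde N_m$ have columns $C_m(\omega_j)\xi_j$, with independent real standard Gaussian vectors $\xi_j$. We claim that $N_mQ_m$ can be replaced by $\widetilde N_m$.

Replace each $C_m$ by its Fejér mean $\sum_{|k|\le n}C_{m,k}\omega^k$. This approximates $C_m$ uniformly in $\omega$ and $d$. The expected squared Frobenius errors in $N_m$ and $\widetilde N_m$ are therefore at most $d^2\varepsilon_n$, with $\varepsilon_n\to0$.

The map $Y\mapsto\operatorname{inv}_{\mathcal H}(D+YY^*)$ is Lipschitz in Frobenius norm. This follows from the resolvent identity and the bound $\|\operatorname{inv}_{\mathcal H}(D+YY^*)Y\|\le\|D^{-1}\|^{1/2}$. So it suffices to prove the claim for fixed $n$.

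We then have $N_mQ_m=\sum_kC_{m,k}\Xi_mS^kQ_m$. The matrix $\widetilde N_m$ has the same form, with $(S,Q_m)$ replaced by $(\operatorname{diag}(\omega_j),I)$. Both have norm $O(\sqrt d)$ with probability tending to one, so the inverse can be approximated by a fixed polynomial. It remains to compare terms
$$\tau\Big(\prod_iB_i\cdot d^{-1}\Xi_{m_i}K_i\Xi_{m_i}^\top\Big),\qquad K_i=S^{k_i}Q_{m_i}S^{-l_i},$$
where the $B_i$ are bounded and deterministic.

By Wick's formula, such a term has variance $o(1)$; see Redelmeier (2014) for the genus expansion for real Gaussian matrices. Up to $O(1/d)$, its mean is a sum over noncrossing pairings. That sum is a fixed polynomial in the $\tau$-traces of products of the $B_i$ and of products of those $K_i$ that belong to one task.

By Lemma 3(c), each trace of the second kind equals $\tau(S^kQ_m)+O(1/d)$, where $k$ is the total exponent of $S$. It therefore tends to $\int\omega^k\,d\sigma_m^\circ$. The independent model has the same limits, which proves the claim.

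*Step 2: independent columns.* Let $y_j\in\mathcal H$ be the columns of all the matrices $\widetilde N_m/\sqrt d$. Put $\widetilde G=\operatorname{inv}_{\mathcal H}(D+\sum_jy_jy_j^*)$, and let $\widetilde G_j$ omit $y_j$. Define
$$h_m(\omega)=\log\big(1+\mathbb E\tau(F_m(\omega)\widetilde G)\big),\qquad G'=\operatorname{inv}_{\mathcal H}\Big(D+\frac1d\sum_je^{-h_j}F_j\Big),$$
where $h_j$ and $F_j$ are the values at the task and frequency of column $j$. The resolvent and Sherman–Morrison identities give
$$\tau\big(B(\widetilde G-G')\big)=\frac1d\sum_j\Big[e^{-h_j}\tau(G'B\widetilde GF_j)-\frac{y_j^*G'B\widetilde G_jy_j}{1+y_j^*\widetilde G_jy_j}\Big].$$

Each quadratic form is within $O(d^{-1/2})$ of its conditional mean in $L^2$. Replacing $\widetilde G_j$ by $\widetilde G$ changes that mean by $O(1/d)$. By the Efron–Stein inequality, $\tau(F_j\widetilde G)$ has variance $O(1/d)$. Each bracket is thus $O(d^{-1/2})$ in $L^1$, uniformly over $\|B\|\le1$.

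The functions $e^{-h_m}\Pi_{\mathcal H}F_m\Pi_{\mathcal H}$ are uniformly bounded and Lipschitz, so $\|G'-G[h]\|\to0$. Taking $B=\Pi_{\mathcal H}F_m(\omega)\Pi_{\mathcal H}$ gives $\|h-\Psi(h)\|_\infty\to0$. Here $\phi$ is bounded, so the contraction constant stays away from one. Hence $\|G[h]-\bar G_{\mathcal H}\|\to0$. ∎

### A.6 Proof of Theorem 1

Call a quantity *moderate* if its norm is at most $d^C$, and *negligible* if its norm is at most $d^Ce^{-\sqrt d}$. All such bounds below hold with probability tending to one.

**Step 1: periodic and transient parts.** Let $v(\lambda)=(1,\lambda,\dots,\lambda^{T-1})$, so that $v(\lambda)q=q(\lambda)$. For an eigenvalue with $||\lambda|-1|>1/d$, define the row vector
$$n_\lambda=\sum_{\omega^T=1}(\omega-\lambda)^{-1}\,l_\lambda^*\Xi e_\omega e_\omega^* .$$
It satisfies $n_\lambda S=\lambda n_\lambda+l_\lambda^*\Xi$. It is thus the $T$-periodic solution of the recursion obeyed by $l_\lambda^*x_t$. Subtracting the two solutions gives
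$$l_\lambda^*X=n_\lambda+\zeta_\lambda v(\lambda),\qquad\zeta_\lambda=l_\lambda^*x_0-\frac1{1-\lambda^T}\sum_{t=1}^T\lambda^{T-t}\,l_\lambda^*w_t.\tag{10}$$

By (R2), all $n_\lambda$ and $\zeta_\lambda$ are moderate. If $|\lambda|>1$, the coefficient of $l_\lambda^*w_1$ has modulus at least $1/(2|\lambda|)$, and $\|l_\lambda\|\ge1$. So the real or imaginary part of $\zeta_\lambda$ is Gaussian with variance at least $c$. A union bound gives $|\zeta_\lambda|\ge d^{-2}$ for all these $\lambda$.

Take $\mathcal K$ and $Q$ from Lemma 3. They do not depend on the noise. Let $\mathcal B$ consist of $\mathcal I\triangle\mathcal K$ and the eigenvalues with $||\lambda|-1|\le d^{-1/4}$. Then $|\mathcal B|=o(d)$. Put $\mathcal I'=\mathcal I\setminus\mathcal B=\mathcal K\setminus\mathcal B$.

In $X=\sum_\lambda r_\lambda l_\lambda^*X$, delete the terms with $\lambda\in\mathcal B$. For the remaining stable eigenvalues, set the first $\lceil d^{3/4}\rceil$ entries of $v(\lambda)$ to zero; the other entries are at most $e^{-\sqrt d}$ in modulus. The resulting matrix $X'$ satisfies $\operatorname{rank}(X-X')=o(d)$ and
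$$X'=N+\sum_{\lambda\notin\mathcal B,\ |\lambda|>1}\zeta_\lambda r_\lambda v(\lambda)+\text{negligible},\qquad N=\sum_{\lambda\notin\mathcal B}r_\lambda n_\lambda .$$
The matrix $N$ is moderate.

**Step 2: the captured modes.** By Lemma 3(a), $X'Q=NQ+\text{negligible}$. By Lemma 3(b), $X'\ell_\lambda=\zeta_\lambda r_\lambda+\text{negligible}$ for $\lambda\in\mathcal I'$.

Let $L$ and $R$ have columns $\zeta_\lambda^{-1}(I-Q)\ell_\lambda$ and $r_\lambda$ respectively, for $\lambda\in\mathcal I'$. Then $L$ is negligible and
$$X'L=R+\text{negligible}.$$
By (R2), the smallest singular value of $R$ is at least $d^{-C}$.

Let $P$ project onto the range of $L$. Then $PQ=0$ and $\operatorname{rank}(I-P-Q)=|\mathcal K|-|\mathcal I'|=o(d)$. For every $y$,
$$\|X'Ly\|\ge d^{-C}e^{\sqrt d}\,\|Ly\|.$$
So the nonzero eigenvalues of $X'PX'^*$ are at least $d^{-C}e^{2\sqrt d}$. The range of $X'PX'^*$ is that of $X'L$, and the projection onto it differs negligibly from the projection onto $\operatorname{ran}R$.

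Restore the task indices. Up to rank $o(d)$, we have $G=(\Gamma+\Theta)^{-1}$, where
$$\Gamma=D+d^{-1}\bigoplus_mX_m'Q_mX_m'^*,\qquad\Theta=d^{-1}\bigoplus_mX_m'P_mX_m'^* .$$
The matrix $\Gamma\succeq D$ is moderate. Invert $\Gamma+\Theta$ in blocks along $\ker\Theta\oplus\operatorname{ran}\Theta$. The Schur complement on $\operatorname{ran}\Theta$ dominates $\Theta$, so
$$(\Gamma+\Theta)^{-1}=\operatorname{inv}_{\ker\Theta}(\Gamma)+\text{negligible}.$$

For a projection $\Pi$, we have $\operatorname{inv}_{\operatorname{ran}\Pi}(\Gamma)=(\Pi\Gamma\Pi+I-\Pi)^{-1}-(I-\Pi)$. Negligible changes in $\Pi$ and $\Gamma$ therefore have a negligible effect. Put $\mathcal H_+=\bigoplus_m\{r_\lambda:\lambda\in\mathcal I_m'\}^\perp$. We conclude that
$$\tau(BG)=\tau\Big(B\operatorname{inv}_{\mathcal H_+}\big(D+d^{-1}\textstyle\bigoplus_mN_mQ_mN_m^*\big)\Big)+o(1).\tag{11}$$

**Step 3: the remaining modes.** Fix $\delta>0$, take $\mathcal L_m$ from Lemma 4, and set
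$$\mathcal H_\delta=\bigoplus_m\big(\mathcal L_m\cap\{r_\lambda:\lambda\in\mathcal I_m\cup\mathcal B_m\}^\perp\big).$$
Then $\mathcal H_\delta\subset\mathcal H\subset\mathcal H_+$, with total codimension at most $M\delta d+o(d)$. Replacing $\mathcal H_+$ by $\mathcal H_\delta$ in (11) costs $O(\delta)$.

Projection onto $\mathcal H_\delta$ annihilates the eigenvectors deleted in Step 1. So the projected $N_m$ are exactly the matrices in Lemma 6, whose hypotheses hold by Lemmas 3(c) and 4. Lemma 6 replaces the trace by $\tau(B\bar G_{\mathcal H_\delta})$. By Lemma 5, this is within $O(\delta)$ of $\tau(B\bar G_{\mathcal H})$.

Letting $\delta\to0$ gives convergence in probability. Convergence in $L^1$ follows because $0\preceq G,\bar G\preceq\mathbf V$. Finally, (3) follows from (9), since $\dim U_m/d\to\mu_m(\Omega_m)=\alpha_m-\sigma_m^\circ(\mathbb T)$. ∎

### A.7 Proofs of Corollaries 1 and 2

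*Corollary 1.* By conjugacy, $\widehat A_m-A_m=d^{-1/2}ZG_{mm}^{1/2}$ with $Z$ a standard Gaussian $d\times d$ matrix. The error in question equals
$$\tau\big(d^{-1}Z^\top Z\cdot G_{mm}^{1/2}\Pi G_{mm}^{1/2}\big).$$
Both factors are positive semidefinite and bounded with probability tending to one. The limiting spectrum of $d^{-1}Z^\top Z$ has no atom at zero. So the error tends to zero if and only if $\tau(\Pi G_{mm})$ does. By Theorem 1, this is equivalent to $\tau(\Pi\bar G_{mm})\to0$.

Along a regular sequence, Lemmas 4 and 5 give
$$c_\delta\Pi_{\mathcal H_\delta}\preceq\bar G_{\mathcal H_\delta}\preceq\bar G\preceq C\,\Pi_{\mathcal H}.$$
Hence
$$c_\delta\big(\tau(\Pi\Pi_{U_m^\perp})-\delta-o(1)\big)\le\tau(\Pi\bar G_{mm})\le C\,\tau(\Pi\Pi_{U_m^\perp}).$$
Since $\delta$ is arbitrary, the claim follows. ∎

*Corollary 2.* The first assertion follows from (3). For the second, put $\vartheta=\sum_m\int(1+f_m)^{-1}d\sigma_m^\circ$.

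Along a regular sequence, the compression to $\mathcal H_\delta$ of the sum in (2) is at most $C_\delta\vartheta$ times the compression of $D$. So $\bar G\succeq(1+C_\delta\vartheta)^{-1}\operatorname{inv}_{\mathcal H_\delta}(D)$, and
$$\tau(D\bar G)\ge\dim\mathcal H/d-M\delta-MC_\delta\vartheta-o(1).$$
Comparison with (9) gives
$$(1+MC_\delta)\,\vartheta\ge\sum_m\sigma_m^\circ(\mathbb T)-M\delta-o(1).$$
For small $\delta$, this bounds $\vartheta$ below by a positive constant on the sets $\mathcal A_d$ of Lemma 1. Now apply (3). ∎

### A.8 Proof of Theorem 2

Use $T+1$ in place of $T$ in the definitions of $X$, $\Xi$ and $\mathcal N$. Write $a\approx b$ if $a/b$ and $b/a$ are both moderate.

Since $D$ and $D^{-1}$ are bounded, replacing $D$ by $I/d$ changes $s_m$ by a moderate factor and decouples the tasks. We also have the identity
$$x^*(I+YY^*)^{-1}x=\min_y\big(\|y\|^2+\|x+Yy\|^2\big).$$
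Together these give $s_m\approx\min_q(\|q\|^2+\|Xq\|^2)$, where $q$ ranges over monic polynomials of degree $T$.

The rows $l_\lambda^*X$ with $|\lambda|\le1+1/d$ are moderate. For the other rows, (10) gives $l_\lambda^*Xq=n_\lambda q+\zeta_\lambda q(\lambda)$, with $n_\lambda$ and $\zeta_\lambda^{\pm1}$ moderate. By (R2),
$$s_m\approx\min_q\max_{z\in\mathcal N}|q(z)|^2 .$$

Let $\mathcal F$ maximize $\operatorname{Van}$ among $(T+1)$-element subsets of $\mathcal N$. Then $[\mathcal F]\to\sigma$ by Lemma 2. For $x\in\mathcal F$, put $q_x(z)=\prod_{y\in\mathcal F\setminus\{x\}}(z-y)$. Let $b=\min_x|q_x(x)|$, attained at $x_*$.

Every monic $q$ of degree $T$ satisfies $\sum_xq(x)/q_x(x)=1$, so $\max_{\mathcal N}|q|\ge b/(T+1)$. On the other hand, (8) with unit weights gives $\max_{\mathcal N}|q_{x_*}|=b$. Therefore $s_m\approx b^2$.

Let $u$ be the potential of $\sigma$. For the lower bound on $b$, note that
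$$b\ge\|q_{x_*}\|\ge|q_{x_*}(0)|=\prod_{y\ne x_*}|y|.$$
Hence $\liminf d^{-1}\log b\ge u(0)$.

For the upper bound, fix $z\in\operatorname{supp}\sigma$ and choose $x\in\mathcal F$ with $x\to z$. Truncating the logarithm from below gives $\limsup d^{-1}\log|q_x(x)|\le u(z)$. The function $u$ is continuous, harmonic off $\operatorname{supp}\sigma$, and tends to $+\infty$ at infinity. So its global minimum is attained on $\operatorname{supp}\sigma$, and
$$\limsup d^{-1}\log b\le\min_{\mathbb C}u\le u(0).$$
Finally, $u(0)=\int_\Omega\log|\lambda|\,d\mu$. ∎

### A.9 Proof of Proposition 2

(a) For $\alpha\le1$, let $r$ be the largest radius with $\mu\{|z-a|>r\}=\alpha$, and put $\tilde\sigma=\mu|_{\{|z-a|>r\}}$. Its potential is constant on $\{|z-a|\le r\}$ and strictly larger elsewhere.

If $\alpha\le\alpha_c$, this disc contains $\mathbb T$. Then $\tilde\sigma$ is feasible and satisfies (5), so $\sigma=\tilde\sigma$.

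Conversely, suppose $\sigma^\circ=0$, so that $\alpha\le1$. By (5), $u\le\gamma$ on $\mathbb T$, and hence on the unit disc. So $\sigma$ satisfies (5) with $\nu$ replaced by $\mu$. The measure $\tilde\sigma$ does too, and uniqueness for that problem gives $\sigma=\tilde\sigma$.

The support of $\sigma$ meets $\{|z-a|=r\}$, and $u\ge\gamma$ on the support. Hence $\gamma\le\min u$, so $u$ is minimal on all of $\mathbb T$. This means $r\ge1+|a|$, which gives $\alpha\le\alpha_c$.

(b) For $|\lambda|>1$, let $\kappa_\lambda$ be the probability measure with density $(|\lambda|^2-1)/|\lambda-\omega|^2$ with respect to $\kappa$. By the Poisson formula, the potential of $\delta_\lambda-\kappa_\lambda$ equals $\log|\lambda|$ on the closed unit disc. Outside the disc it equals $\log|\lambda|-g(z,\lambda)$, where
$$g(z,\lambda)=\log\Big|\frac{\bar\lambda z-1}{z-\lambda}\Big|\ge0 .$$

The measure $\mu|_{\{|z|>1\}}$ is dominated by $\beta$ times area on $\{1<|z|<\rho\}$, which has mass $\alpha'=\pi\beta(\rho^2-1)<\alpha$. Averaging over the argument of $\lambda$ turns the Poisson kernel into $1$, and turns $g$ into $\log\min(|z|,|\lambda|)$.

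The first fact shows that the proposed measure is feasible. Its potential equals a constant $\gamma$ on the closed disc. By the second fact, the potential is at least $\gamma+(\alpha-\alpha')\log|z|$ outside the disc. So (5) holds. ∎

### A.10 Proof of Proposition 3

Put $J_k=V^{-1}(V-H_k)V^{-1}$ and $B_k=V_0^{-1}+\sum_{j\le k}J_j$. Since $0\preceq J_k\preceq V^{-1}$, we have $B_M\preceq CM\,I$. The lower bound follows from (4) and Jensen's inequality.

For the upper bound, (4) gives $R_1-R^{\rm or}\le C\,\mathbb E\tau(B_M^{-1})$. Condition on $W$, whose norm is at most $C$ outside an event of probability $e^{-cd}$. The $J_k$ are then independent and identically distributed. We claim that $\mathbb EJ_k\succeq cI$.

For one task, let
$$H^{(t)}=\Big(V^{-1}+d^{-1}\sum_{j<t}x_jx_j^\top\Big)^{-1},\qquad s^{(t)}=1+d^{-1}x_t^\top H^{(t)}x_t .$$
As in A.8, $s^{(t)}$ is the minimum of $\|q\|^2+d^{-1}\|V^{1/2}\sum_jq_jx_j\|^2$ over monic $q$ of degree $t$. Multiply the minimizer for $t-1$ by $z$ and use the dynamics. This gives
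$$s^{(t)}\le C\big(1+\|A\|^2+\|\Xi\|^2/d\big)s^{(t-1)}\le Cs^{(t-1)}$$
outside an event of probability $e^{-cd}$.

For a real unit vector $y$,
$$y^\top\big(H^{(t)}-H^{(t+1)}\big)y=\frac{(y^\top H^{(t)}x_t)^2}{d\,s^{(t)}} .$$
Given $W$ and the earlier states, $x_t$ is Gaussian with covariance $s^{(t-1)}I$. So the numerator is at least $c\,s^{(t-1)}\|H^{(t)}y\|^2$ with conditional probability at least $1/2$.

The nonincreasing sequence $a_t=\mathbb E\,y^\top H^{(t)}y$ therefore satisfies
$$a_t-a_{t+1}\ge\frac cd\big(a_t^2-Ce^{-cd}\big),\qquad1\le t<T.$$
Since $a_0\ge c$ and $T\ge cd$, we obtain $a_0-a_T\ge c$ for large $d$, uniformly in $y$. This proves the claim.

The matrix $B_k^{-1/2}J_{k+1}B_k^{-1/2}$ is bounded, so
$$B_k^{-1}-B_{k+1}^{-1}\succeq c\,B_k^{-1}J_{k+1}B_k^{-1}.$$
Thus $b_k=\mathbb E\tau(B_k^{-1})$ satisfies $b_k-b_{k+1}\ge cb_k^2$, which gives $b_M\le C/M$. Averaging over $W$ completes the proof. ∎
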